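\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Least squares and Tverberg support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{52A35, 52C35, 62R07}
\keywords{Support vector machine, Tverberg's theorem, Helly's theorem}

\begin{document}

\begin{abstract}
We give a short proof that Sober\'on's two multi-class support vector machines separate any $k$ finite sets in $\rr^d$ whose convex hulls have no common point, and that each is determined by at most $(d+1)(k-1)$ of the points. The proof uses one least-squares problem and one linear dependence. We also obtain Veelaert's theorem on projections of support vectors and the equivariance of the models in a few lines each. We show that the second model needs a small change in its definition in order to commute with translations and to extend the binary largest-margin machine.
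\end{abstract}

\maketitle

\section{Introduction}

Two finite sets in $\rr^d$ with disjoint convex hulls can be separated by many hyperplanes. The largest-margin support vector machine (SVM) selects the one that stays farthest from the data \cite{BGV92}, and at most $d+1$ of the points are needed to determine it. With $k$ classes, one usually trains several binary machines. An exact fit then requires, at the least, that every two classes be separable.

Discrete geometry suggests a weaker hypothesis. By Tverberg's theorem, \textit{any set of more than $(d+1)(k-1)$ points in $\rr^d$ splits into $k$ parts whose convex hulls share a point} \cite{Tve66}. Adams, Farnell, and Story \cite{AFS22} related binary SVMs to the case of two parts, which is due to Radon \cite{Rad21}. Sober\'on \cite{Sob24} then used the tensor construction of Sarkaria, B\'ar\'any, and Onn \cite{Sar92,BO96} to define two models, (simple TSVM) and (TSVM), that apply whenever the classes do not form a Tverberg partition. We recall them in Section~\ref{sec:models}. His main result is the following.

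\begin{theorem}[Sober\'on]\label{thm:main}
Let $k\ge2$, and let $A_1,\dots,A_k$ be non-empty finite sets in $\rr^d$ with $\bigcap_i\conv A_i=\emptyset$. Each of (simple TSVM) and (TSVM) is well defined and has these properties.
\begin{itemize}
\item Its output consists of closed half-spaces $H_i\supset A_i$ with $\bigcap_i H_i=\emptyset$.
\item It gives the same output on some subsets $A_i'\subset A_i$ with
\[
|A_1'|+\dots+|A_k'|\le(d+1)(k-1).
\]
\end{itemize}
\end{theorem}

We count $\rr^d$ as a half-space, since the models may return it for some classes.

The purpose of this note is to give a simpler proof of Theorem~\ref{thm:main}. We describe the output as $k$ affine functions that add up to zero. A least-squares problem gives one admissible tuple by an explicit formula. The space of all tuples has dimension $(d+1)(k-1)$, and a linear dependence in it gives the bound for both models. We use no general position assumption, and we do not need Sarkaria's lemma, Carath\'eodory's theorem, or faces of polytopes. Tensors appear only to unpack the original definitions. Table~\ref{tab:steps} compares the two proofs.

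\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.19\textwidth}|p{0.37\textwidth}|p{0.29\textwidth}|}
\hline
Step & In \cite{Sob24} & Here\\
\hline
Half-spaces & Sarkaria's lemma, separation in the tensor space, and two lemmas to return to $\rr^d$ & An explicit formula (Lemma~\ref{lem:h})\\
\hline
Support vectors & Carath\'eodory's theorem in a face of the lifted polytope & A linear dependence (Lemma~\ref{lem:few})\\
\hline
Equivariance & Lifting each map to the tensor space & A change of variable (Theorem~\ref{thm:equiv})\\
\hline
\end{tabular}
\medskip
\caption{The ingredients of the two proofs.}\label{tab:steps}
\end{table}

Our argument also supplies a missing step. The model (TSVM) first chooses a point and then a half-space. The subsets selected in \cite{Sob24} preserve the point, but they may fail to preserve the half-space (Example~\ref{ex}). The same example shows that (TSVM), read literally, does not commute with translations and differs from the largest-margin SVM when $k=2$. Both properties, which are stated in \cite{Sob24}, hold if one distance in the definition is measured inside a subspace. We prove Theorem~\ref{thm:main} for both readings.

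The ingredients are known. The least-squares problem is the one in Roudneff's proof of Tverberg's theorem \cite{Rou01}. The account of that proof in \cite[Section 1.2]{BS18} contains the computation behind Lemma~\ref{lem:h}, and shows that a minimizer uses at most $(d+1)(k-1)$ points if the data are in general position. The existence of some half-spaces as in Theorem~\ref{thm:main} is classical \cite[Theorem 1.3]{BS18}. In machine learning, closest points of convex hulls were used for two classes by Bennett and Bredensteiner \cite{BB00} and by Crisp and Burges \cite{CB99}, and for several classes by \~Nanculef et al.\ \cite{NCA09} and Jenssen et al.\ \cite{JKZ12}. Functions that add up to zero appear in the multi-class SVM of Lee, Lin, and Wahba \cite{LLW04}; for their relation to coding classes by the vertices of a simplex, see \cite{MPRS12,Pou18}. Finally, Helly's theorem is a standard way to bound the number of constraints that determine an optimum (see \cite{Ame94} and \cite[Section 6.5.1]{DGMM19}), and Lemma~\ref{lem:few} is Radon's proof of the case we need. Our contribution is to express both models in these terms, and to find a single convex set that controls both choices made by (TSVM).

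Section~\ref{sec:projection} treats two classes. Section~\ref{sec:tools} contains the two main lemmas, and Section~\ref{sec:models} deduces Theorem~\ref{thm:main} from them. Isometries are discussed in Section~\ref{sec:equiv}.

\section{Closest points and projections of support vectors}\label{sec:projection}

A non-empty closed convex set $C$ in a Euclidean space has a unique point $x$ nearest to a given point $c$. Differentiating $\|x+t(y-x)-c\|^2$ at $t=0$ gives
\begin{equation}\label{eq:nearest}
\ip{x-c}{y-x}\ge0\qquad\text{for all }y\in C.
\end{equation}

For two classes, the \textit{margin} of a separating hyperplane is its distance to the data, and the \textit{support vectors} are the points at that distance. The next theorem is due to Veelaert \cite{Vee15}, with other proofs in \cite{AFS22,Sob24}. We read it off the closest-pair description of the SVM \cite{BB00,CB99}, which we prove along the way. Hajnal \cite{Haj26} makes the same observation using the Karush--Kuhn--Tucker conditions.

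\begin{theorem}\label{thm:projection}
Let $A_1,A_2\subset\rr^d$ be non-empty finite sets with disjoint convex hulls. Project the support vectors of each class orthogonally onto the largest-margin hyperplane. The two resulting sets have intersecting convex hulls.
\end{theorem}

\begin{proof}
Let $x_1\in\conv A_1$ and $x_2\in\conv A_2$ be a closest pair, at distance $2\varepsilon$. A separating hyperplane with margin $\delta$ leaves $x_1$ and $x_2$ on opposite sides, each at distance at least $\delta$. Hence $\delta\le\varepsilon$, with equality only for the perpendicular bisector $L$ of $x_1x_2$. By \eqref{eq:nearest}, all of $A_i$ lies on the side of $x_i$ at distance at least $\varepsilon$ from $L$, so $L$ is the largest-margin hyperplane. Since $x_i$ is at distance exactly $\varepsilon$, it is a convex combination of support vectors of $A_i$. Both $x_1$ and $x_2$ project to $(x_1+x_2)/2$, which therefore lies in both convex hulls.
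\end{proof}

\section{Affine tools}\label{sec:tools}

From now on $A=(A_1,\dots,A_k)$ is as in Theorem~\ref{thm:main}, and $N=(d+1)(k-1)$. A \textit{subfamily} $A'$ is a tuple of subsets $A_i'\subset A_i$, and its \textit{size} is $\sum_i|A_i'|$.

Let $V$ be the space of tuples $g=(g_1,\dots,g_k)$ of affine functions $g_i(x)=\ip{w_i}{x}+b_i$ on $\rr^d$ with $g_1+\dots+g_k=0$. It has dimension $N$. We write
\[
w(g)=(w_1,\dots,w_k)\in\rr^{dk},\qquad \|g\|^2=\|w(g)\|^2+b_1^2+\dots+b_k^2.
\]
We call $g\in V$ a \textit{separator} of $A$ if $g_i\ge1$ on $A_i$ for every $i$, and likewise for subfamilies. The half-spaces $\{g_i\ge1\}$ of a separator contain their classes. They have no common point, because the $g_i$ add up to zero.

To find a separator, we extend the idea of a closest pair. The \textit{deviation} of a tuple $(x_1,\dots,x_k)$ with mean $c$ is $(x_1-c,\dots,x_k-c)$. The deviations of the tuples in $\conv A_1\times\dots\times\conv A_k$ form a compact convex set, which misses the origin by hypothesis. Let $u=(u_1,\dots,u_k)$ be its point of least norm. Fix such a tuple $(x_1,\dots,x_k)$ with deviation $u$, and let $c$ be its mean. For $g\in V$, put
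\begin{equation}\label{eq:phi}
\varphi(g)=\sum_i g_i(x_i)=\sum_i\bigl(g_i(x_i)-g_i(c)\bigr)=\ip{w(g)}{u}.
\end{equation}
This linear function depends only on $u$. Every separator of $A$ satisfies $g_i(x_i)\ge1$ for all $i$, and so $\varphi(g)\ge k$.

\begin{lemma}\label{lem:h}
The functions
\[
h_i(x)=1+\frac{k}{\|u\|^2}\ip{u_i}{x-x_i},\qquad i=1,\dots,k,
\]
form a separator $h$ of $A$ with $\varphi(h)=k$.
\end{lemma}

\begin{proof}
The point of $\conv A_i$ nearest to $c$ is $x_i$. Indeed, replacing $x_i$ by a nearer point would lower $\sum_j\|x_j-c\|^2$, and moving $c$ to the new mean could not raise it. Thus $h_i\ge1$ on $A_i$ by \eqref{eq:nearest}. Since $\sum_i u_i=0$, we have
\[
\sum_i\ip{u_i}{x-x_i}=\sum_i\ip{u_i}{x-c-u_i}=-\|u\|^2,
\]
so $\sum_i h_i=0$. Finally, $h_i(x_i)=1$ for every $i$.
\end{proof}

\begin{lemma}\label{lem:few}
If a convex set $K\subset V$ contains no separator of $A$, then there is a subfamily of size at most $N$ that has no separator in $K$.
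\end{lemma}

\begin{proof}
Take a minimal subfamily with no separator in $K$. Each of its labeled points imposes one inequality; number these $1,\dots,m$. By minimality, for each $j$ some $g^j\in K$ satisfies all of them except the $j$-th. If $m>N$, there is a non-trivial dependence $\sum_j t_j(g^j-h)=0$. Scale it so that $\sum_j t_j\ge0$ and the positive $t_j$ add up to $1$. Then
\[
\sum_{t_j>0}t_jg^j=\Bigl(\sum_j t_j\Bigr)h+\sum_{t_j\le0}(-t_j)g^j,
\]
and both sides are convex combinations. The left side lies in $K$ and satisfies the $j$-th inequality whenever $t_j\le0$. The right side satisfies it whenever $t_j>0$. So the subfamily has a separator in $K$, a contradiction.
\end{proof}

\section{The multi-class models and their support vectors}\label{sec:models}

We first recall the models of \cite[Definitions 1 and 2]{Sob24}. Let $v_1,\dots,v_k\in\rr^{k-1}$ be unit vectors with $\sum_i v_i=0$ and $\ip{v_i}{v_j}=-1/(k-1)$ for $i\ne j$. For $x\in\rr^d$, let $\bar x$ be the column vector $(x,1)$. Identify $\rr^N$ with the $(d+1)\times(k-1)$ matrices, let $R$ be the subspace of matrices with last row zero, and put
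\[
Y=\{\bar a v_i^T: a\in A_i,\ 1\le i\le k\}.
\]
Each model selects a closed half-space $H\subset\rr^N$ and returns the sets $H_i=\{x\in\rr^d:\bar xv_i^T\in H\}$.

\begin{definition}[Simple TSVM]
Select the half-space $H\supset Y$ farthest from the origin.
\end{definition}

\begin{definition}[TSVM]\label{def:tsvm}
Let $p$ be the point of least norm in $R\cap\conv Y$. Among the half-spaces $H\supset Y$ with $p$ on their boundary, select the one farthest from the origin.
\end{definition}

The first definition applies to every subfamily of positive size, and the second to every subfamily with no empty class. The same is true of the two parts of the next lemma.

\begin{lemma}\label{lem:dictionary}
Both models return $H_i=\{g_i\ge1\}$ for a uniquely determined separator $g$. For (simple TSVM) it is the separator of least norm. For (TSVM) it is the separator of least norm among those with $\varphi(g)=k$.
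\end{lemma}

\begin{proof}
Let $\kappa=k/(k-1)$. If $z_1,\dots,z_k\in\rr^{d+1}$ add up to zero and $M=\sum_i z_iv_i^T$, then
\begin{equation}\label{eq:gram}
Mv_i=\kappa z_i,\qquad \|M\|^2=\sum_i\ip{z_i}{Mv_i}=\kappa\sum_i\|z_i\|^2.
\end{equation}
For $g\in V$, let $M_g$ be the matrix obtained from $z_i=(w_i,b_i)/\kappa$. Then $\ip{M_g}{\bar xv_i^T}=g_i(x)$, so $g\mapsto M_g$ is injective, and it is onto $\rr^N$ by dimension. The closed half-spaces that miss the origin are therefore the sets $H=\{y:\ip{M_g}{y}\ge1\}$ with $g\neq0$. Such a half-space is at distance $\sqrt\kappa/\|g\|$ from the origin, gives $H_i=\{g_i\ge1\}$, and contains $Y$ exactly when $g$ is a separator.

The points of $\conv Y$ are the convex combinations $\sum_i\lambda_i\bar q_iv_i^T$ with $q_i\in\conv A_i$. The last row $\sum_i\lambda_iv_i^T$ vanishes exactly when every $\lambda_i$ is $1/k$. In that case the point equals $\frac1k\sum_i(e_i,0)v_i^T$, where $e$ is the deviation of $(q_1,\dots,q_k)$, and its norm is $\sqrt\kappa\,\|e\|/k$ by \eqref{eq:gram}. Hence $p=\frac1k\sum_i\bar x_iv_i^T$, which is on the boundary of $H$ exactly when $\varphi(g)=k$.

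In both models the admissible $g$ form a closed convex set that contains $h$. It has a unique element of least norm.
\end{proof}

This proves that the models are well defined and have the first property in Theorem~\ref{thm:main}. The next two theorems give the second property.

\begin{theorem}\label{thm:simple}
Some subfamily of size at most $N$ has the same (simple TSVM) as $A$.
\end{theorem}

\begin{proof}
Let $g^*$ be the separator of $A$ of least norm, and apply Lemma~\ref{lem:few} to $K=\{g:\|g\|<\|g^*\|\}$. The resulting subfamily has positive size, as $0\in K$. It has $g^*$ as a separator, and none of smaller norm.
\end{proof}

\begin{theorem}\label{thm:tsvm}
Some subfamily of size at most $N$ has the same (TSVM) as $A$.
\end{theorem}

\begin{proof}
Let $g^*$ be the separator that gives the (TSVM) of $A$, and let
\[
K=\{g:\varphi(g)<k\}\ \cup\ \{g:\varphi(g)=k,\ \|g\|<\|g^*\|\}.
\]
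This is an open half-space together with a convex subset of its boundary, so it is convex. It contains no separator of $A$. Let $A'$ be the subfamily given by Lemma~\ref{lem:few}. No class $A_i'$ is empty, since otherwise the constants $g_i=1-k$ and $g_j=1$ for $j\ne i$ would form a separator of $A'$ with $\varphi(g)=0$.

We can thus define $u',\varphi',h'$ from $A'$ as we defined $u,\varphi,h$ from $A$. We have $\|u'\|\ge\|u\|$, because $u'$ is a minimizer over a smaller set. Since $h'\notin K$, equation \eqref{eq:phi} gives
\[
k\le\varphi(h')=k\,\ip{u'}{u}/\|u'\|^2.
\]
Therefore $\|u-u'\|^2\le\|u\|^2-\|u'\|^2\le0$, so $u'=u$ and $\varphi'=\varphi$. Now $g^*$ is a separator of $A'$ with $\varphi'(g^*)=k$, and any such separator of smaller norm would lie in $K$. Hence $g^*$ gives the (TSVM) of $A'$.
\end{proof}

The proof of Theorem~\ref{thm:main} is complete. The following example explains why $K$ needs its second part.

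\begin{example}\label{ex}
Let $d=k=2$, $A_1=\{(0,1)\}$, and $A_2=\{(2,1)\}$. Write $g_1(s,t)=-g_2(s,t)=\alpha s+\beta t+\gamma$. The separators with $\varphi(g)=2$ are those with $\alpha=-1$ and $\beta+\gamma=1$, so (TSVM) has $\beta=\gamma=1/2$. Its boundary lines are not parallel to the largest-margin line $s=1$.

Now add $(0,0)$ to $A_1$. The closest pair does not change. The polytope $\conv Y$ grows from a segment to a triangle, and $p$ is still the midpoint of the original segment. However, the new inequality $\gamma\ge1$ moves the optimum to $\beta=0$, $\gamma=1$. So the vertices of the smallest face containing $p$ do not determine (TSVM).

Finally, translate the data by $(0,-1)$. With or without the third point, the optimum is $g_1=1-s$. Thus a translation can change both the direction of the boundary lines and the set of points needed to determine them.
\end{example}

The dependence on the position of the origin disappears after a small change in Definition~\ref{def:tsvm}, which may well be the reading intended in \cite{Sob24}.

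\begin{definition}[Relative TSVM]
Among the half-spaces $H\supset Y$ with $p$ on their boundary, select the one for which $H\cap R$ is farthest from the origin.
\end{definition}

\begin{theorem}\label{thm:relative}
The tuple $h$ is the unique separator that minimizes $\|w(g)\|$, and (relative TSVM) returns the half-spaces $\{h_i\ge1\}$. Theorem~\ref{thm:main} holds for this model. For $k=2$, its half-spaces are bounded by the two supporting hyperplanes of the largest-margin SVM.
\end{theorem}

\begin{proof}
Every separator satisfies $k\le\varphi(g)\le\|w(g)\|\,\|u\|$ by \eqref{eq:phi}. Hence $\|w(g)\|\ge k/\|u\|=\|w(h)\|$. Equality forces $w(g)=w(h)$ and $g_i(x_i)=1$ for all $i$, that is, $g=h$. By \eqref{eq:gram}, the first $d$ rows of $M_g$ have norm $\|w(g)\|/\sqrt\kappa$. So $H\cap R$ is at distance $\sqrt\kappa/\|w(g)\|$ from the origin, and the model selects $h$.

The subfamily $A'$ in the proof of Theorem~\ref{thm:tsvm} has $u'=u$. Thus $h$ is a separator of $A'$ with $\|w(h)\|=k/\|u'\|$, and so $h=h'$.

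If $k=2$, then $u_1=-u_2=(x_1-x_2)/2$, so $x_1,x_2$ is a closest pair. The hyperplane $\{h_i=1\}$ passes through $x_i$ and is orthogonal to $x_1-x_2$. These are the supporting hyperplanes found in the proof of Theorem~\ref{thm:projection}.
\end{proof}

\section{Equivariance under isometries}\label{sec:equiv}

A model \textit{commutes} with a map $T$ if its output on $TA_1,\dots,TA_k$ is $TH_1,\dots,TH_k$ whenever its output on $A_1,\dots,A_k$ is $H_1,\dots,H_k$.

\begin{theorem}\label{thm:equiv}
The models (simple TSVM) and (TSVM) commute with orthogonal linear maps. The model (relative TSVM) commutes with all isometries of $\rr^d$.
\end{theorem}

\begin{proof}
Let $T$ be an isometry. Replacing each $g_i$ by $g_i\circ T^{-1}$ is a bijection from the separators of $A$ to those of $TA$, and it moves their half-spaces by $T$. It preserves $\|w(g)\|$. It also preserves $\varphi$, since $(Tx_1,\dots,Tx_k)$ has a deviation of least norm for $TA$. If $T$ is linear, the constants $b_i$ do not change, so $\|g\|$ is preserved as well. The result follows from Lemma~\ref{lem:dictionary} and Theorem~\ref{thm:relative}.
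\end{proof}

The same argument applies to subfamilies. In each of these cases, $T$ therefore sends a subfamily that determines the model for $A$ to one that determines it for $TA$.

\begin{thebibliography}{DGMM19}

\bibitem[AFS22]{AFS22}
H.~Adams, E.~Farnell, and B.~Story, \emph{Support vector machines and Radon's theorem}, Found. Data Sci. \textbf{4} (2022), no.~4, 467--494.

\bibitem[Ame94]{Ame94}
N.~Amenta, \emph{Helly-type theorems and generalized linear programming}, Discrete Comput. Geom. \textbf{12} (1994), 241--261.

\bibitem[BB00]{BB00}
K.~P. Bennett and E.~J. Bredensteiner, \emph{Duality and geometry in SVM classifiers}, Proc. 17th International Conference on Machine Learning, 2000.

\bibitem[BGV92]{BGV92}
B.~E. Boser, I.~M. Guyon, and V.~N. Vapnik, \emph{A training algorithm for optimal margin classifiers}, Proc. 5th Annual ACM Workshop on Computational Learning Theory, 1992, pp.~144--152.

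\bibitem[BO96]{BO96}
I.~B\'ar\'any and S.~Onn, \emph{Colourful linear programming}, Integer Programming and Combinatorial Optimization, Lecture Notes in Comput. Sci., vol.~1084, Springer, 1996, pp.~1--15.

\bibitem[BS18]{BS18}
I.~B\'ar\'any and P.~Sober\'on, \emph{Tverberg's theorem is 50 years old: a survey}, Bull. Amer. Math. Soc. \textbf{55} (2018), no.~4, 459--492. Numbering as in arXiv:1712.06119.

\bibitem[CB99]{CB99}
D.~J. Crisp and C.~J.~C. Burges, \emph{A geometric interpretation of $\nu$-SVM classifiers}, Advances in Neural Information Processing Systems 12, 1999.

\bibitem[DGMM19]{DGMM19}
J.~A. De~Loera, X.~Goaoc, F.~Meunier, and N.~Mustafa, \emph{The discrete yet ubiquitous theorems of Carath\'eodory, Helly, Sperner, Tucker, and Tverberg}, Bull. Amer. Math. Soc. \textbf{56} (2019), 415--511. Numbering as in arXiv:1706.05975.

\bibitem[Haj26]{Haj26}
A.~Hajnal, \emph{An iterative geometric approach to optimizing separating hyperplanes}, arXiv:2607.17282, 2026.

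\bibitem[JKZ$^+$12]{JKZ12}
R.~Jenssen, M.~Kloft, A.~Zien, S.~Sonnenburg, and K.-R. M\"uller, \emph{A scatter-based prototype framework and multi-class extension of support vector machines}, PLoS ONE \textbf{7} (2012), no.~10, e42947.

\bibitem[LLW04]{LLW04}
Y.~Lee, Y.~Lin, and G.~Wahba, \emph{Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data}, J. Amer. Statist. Assoc. \textbf{99} (2004), 67--81.

\bibitem[MPRS12]{MPRS12}
Y.~Mroueh, T.~Poggio, L.~Rosasco, and J.-J. Slotine, \emph{Multiclass learning with simplex coding}, Advances in Neural Information Processing Systems 25, 2012, pp.~2789--2797.

\bibitem[\~NCA$^+$09]{NCA09}
R.~\~Nanculef, C.~Concha, H.~Allende, D.~Candel, and C.~Moraga, \emph{AD-SVMs: a light extension of SVMs for multicategory classification}, Int. J. Hybrid Intell. Syst. \textbf{6} (2009).

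\bibitem[Pou18]{Pou18}
G.~Pouliot, \emph{Equivalence of multicategory SVM and simplex cone SVM: fast computations and statistical theory}, Proc. 35th International Conference on Machine Learning, 2018.

\bibitem[Rad21]{Rad21}
J.~Radon, \emph{Mengen konvexer K\"orper, die einen gemeinsamen Punkt enthalten}, Math. Ann. \textbf{83} (1921), 113--115.

\bibitem[Rou01]{Rou01}
J.-P. Roudneff, \emph{Partitions of points into simplices with $k$-dimensional intersection. Part I: the conic Tverberg's theorem}, European J. Combin. \textbf{22} (2001), 733--743.

\bibitem[Sar92]{Sar92}
K.~S. Sarkaria, \emph{Tverberg's theorem via number fields}, Israel J. Math. \textbf{79} (1992), 317--320.

\bibitem[Sob24]{Sob24}
P.~Sober\'on, \emph{Tverberg's theorem and multi-class support vector machines}, arXiv:2404.16724, 2024.

\bibitem[Tve66]{Tve66}
H.~Tverberg, \emph{A generalization of Radon's theorem}, J. London Math. Soc. \textbf{41} (1966), 123--128.

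\bibitem[Vee15]{Vee15}
P.~Veelaert, \emph{Combinatorial properties of support vectors of separating hyperplanes}, Ann. Math. Artif. Intell. \textbf{75} (2015), 89--115.

\end{thebibliography}
\end{document}
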